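\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\cqd{\hfill \rule{2.25mm}{2.25mm}\vspace{10pt}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How much symmetry follows from inequality aversion?\\ Sharp bounds for general and $k$-additive capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Choquet preferences over the incomes of $n$ individuals that satisfy the rank-preserving transfer principles of orders $1,\ldots,r$, with $2\le r\le n$, but are not assumed to be symmetric. We show that they are nevertheless almost symmetric. Permuting the incomes changes welfare by at most a constant times the largest gap between consecutive incomes. We find the best constant when $2n\ge 3(r-1)$, and determine it within a factor $3/2$ otherwise; it tends to $1/(r-1)$ as $n\to\infty$. We also find the exact range of the Shapley value. For two coalitions of size $n-t$ that differ by $d$ exchanges, the largest possible difference of capacity is $d^{1-1/r}/t^{r-1}$, up to factors depending only on $r$. If the capacity is also at most $k$-additive, then it is symmetric when $k<r$. When $r\le k\le n$, its largest possible asymmetry is $\min\{1,k^2/n\}^{r-1}$, again up to factors depending only on $r$.

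{\bf Classification code: D63, D31, C71.}
\end{abstract}

\section{Introduction}

Rank-dependent welfare functions, as axiomatized by Weymark \cite{wey81} and by Ben Porath and Gilboa \cite{bg94}, express two ideas of fairness. One is symmetry: the names of the individuals do not matter. The other is inequality aversion: a transfer from a richer to a poorer individual is an improvement, as long as it does not reverse their order. The second idea has versions of every order. The principle of order three says that such a transfer is worth more when it takes place lower in the ranking \cite{meh76}. Gajdos \cite{gad02} related the whole hierarchy to symmetric $k$-additive capacities, in the sense of Grabisch \cite{gra97}.

Miranda, Grabisch and Gil \cite{mgg05} axiomatize $k$-additive capacities in two stages. They first assume symmetry, and work with transfers and with reward schemes having alternating binomial coefficients. They then drop symmetry, and replace these schemes by gifts to equally rich individuals. This leaves a question between the two stages. Suppose that we drop symmetry but keep the transfer principles. How much can the decision maker favour some individuals over others?

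One could expect a great deal of freedom, because each principle only compares distributions with the same ranking. We show that there is very little. Let the preference on $n$ individuals be represented by a Choquet integral and satisfy the principles of orders $1,\ldots,r$, where $2\le r\le n$. Then the following hold.

\begin{itemize}
\item A permutation of the incomes changes welfare by at most $\kappa(n,r)$ times the largest gap between consecutive incomes, however many individuals are moved. The best constants are $\kappa(n,2)=1-2^{1-n}$ and $\kappa(n,3)=1/2$. We compute $\kappa(n,r)$ whenever $2n\ge3(r-1)$, and its limit as $n\to\infty$ is $1/(r-1)$ (Theorem~\ref{th:gap}). For $r=2$ the bound holds for every transitive and monotone preference satisfying the Pigou--Dalton principle (Theorem~\ref{th:pd}).

\item The Shapley value of each individual lies between $1-1/r$ and $1+c_n$ times the equal share, where $c_n$ is explicit and tends to $1/(r-1)$. Both bounds are attained (Theorem~\ref{th:shap}). In particular, under the Pigou--Dalton principle nobody counts less than half, or more than twice, the average.

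\item For fixed $r$, the largest difference between the capacities of two coalitions of size $n-t$ that differ by $d$ exchanges has order $d^{1-1/r}/t^{r-1}$ (Theorem~\ref{th:coal}). For two halves of the population this is $n^{-(r-1)^2/r}$.

\item An at most $k$-additive capacity with $k<r$ is symmetric. For fixed $r$ and $r\le k\le n$, the largest difference between coalitions of equal size has order $\min\{1,k^2/n\}^{r-1}$, uniformly in $k$ and $n$ (Theorem~\ref{th:kadd}).
\end{itemize}

The closest earlier work concerns order two. The distributions reachable by order-preserving transfers between named individuals were studied by Thon and Wallace \cite{tw04} and, in a physical setting, by Hay, Schiff and Fisch \cite{hsf15}. Moreover, pairwise equalizations can almost exchange the contents of $d$ full and $d$ empty vessels. This is the countercurrent exchange analysed by Mishchenko and Pshenichka \cite{mp17}, Kolmes and Fisch \cite{kf20}, and Fritz and Rivera \cite{fr25}. The last two papers deduce that rearrangements of a continuum are limits of averaging operations. Our Proposition~\ref{pr:two} is the form that this known exchange takes for capacities, and Theorem~\ref{th:pd} is a sharp finite statement of the same kind for arbitrary distributions. Midpoint inequalities for set functions are also used to control equalizations by Gollin et al.\ \cite{tea24}. We know of no earlier bounds on asymmetry under the principles of order three or more, for the Shapley value, or for $k$-additive capacities.

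Section 2 fixes the notation and Section 3 treats order two. Sections 4 and 5 treat an arbitrary order, first for individuals and distributions and then for coalitions. Section 6 adds $k$-additivity, and Section 7 lists what remains open.

\section{Basic concepts and notations}

Let $X$ be a set of $n$ individuals. We omit braces around singletons and write $x^+=\max\{x,0\}$. A {\bf game} is a real set function $\mu$ on $X$ with $\mu(\emptyset)=0$. A {\bf capacity} is a monotone game with $\mu(X)=1$. A game is {\bf symmetric} if $\mu(A)$ depends only on $|A|$. Its M\"obius transform $m$ is defined by $\mu(A)=\sum_{B\subseteq A}m(B)$. The game is {\bf at most $k$-additive} if $m(B)=0$ for $|B|>k$. Equivalently, $\mu(A)$ is a polynomial of degree at most $k$ in the indicator vector $1_A$.

An {\bf act} is a vector $f\in\mathbb{R}^X$ of incomes, whose ordered values are $f_{(1)}\le\cdots\le f_{(n)}$. We put
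$$\gap(f):=\max_{1\le t<n}\,(f_{(t+1)}-f_{(t)}).$$
A {\bf ranking} is a list $\pi=(\pi(1),\ldots,\pi(n))$ of all the individuals, and $\mathcal{F}_\pi$ is the set of acts with $f_{\pi(1)}\le\cdots\le f_{\pi(n)}$.

\begin{definition}
The {\bf profile} of a game $\mu$ along $\pi$ is the sequence
$$v_\pi(t):=\mu(\{\pi(t+1),\ldots,\pi(n)\}),\qquad t=0,\ldots,n.$$
\end{definition}

Write $\nabla v(t):=v(t)-v(t+1)$. The Choquet integral of $f\in\mathcal{F}_\pi$ with respect to a capacity $\mu$ is
\begin{equation}\label{eq:cho}
\Ch_\mu(f)=\sum_{t=1}^n f_{(t)}\nabla v_\pi(t-1)=f_{(1)}+\sum_{t=1}^{n-1}(f_{(t+1)}-f_{(t)})\,v_\pi(t).
\end{equation}
See \cite{sch86} for its characterization. The {\bf Shapley value} $\phi_i$ is the mean, over all rankings, of the weight $\nabla v_\pi(\pi^{-1}(i)-1)$ of individual $i$.

We consider the following axioms for a preference $\succeq$ on acts.

\begin{itemize}
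\item {\bf M.} Monotonicity: if $f'\ge f$ pointwise, then $f'\succeq f$.
\item {\bf PD.} Pigou--Dalton principle: if $0<\epsilon\le(f_j-f_i)/2$, then $f+\epsilon1_i-\epsilon1_j\succeq f$.
\item {\bf T(q).} Transfer principle of order $q$: let $\pi$ be a ranking, $0\le b\le n-q$ and $\epsilon>0$. If both $f$ and
$$f'=f+\epsilon\sum_{j=0}^{q-1}(-1)^j\binom{q-1}{j}1_{\pi(b+1+j)}$$
belong to $\mathcal{F}_\pi$, then $f'\succeq f$.
\end{itemize}

Axiom {\bf T(2)} is the weak inequality aversion {\bf A8'} of \cite{mgg05}, imposed on every ranking. The scheme in {\bf T(k)} is the one in their axiom {\bf A7(k)}. It matters that ranks are not reversed: a principle that allowed two individuals to exchange their incomes would contain symmetry from the start.

For $f,f'$ as in {\bf T(q)}, Equation (\ref{eq:cho}) gives $\Ch_\mu(f')-\Ch_\mu(f)=\epsilon\nabla^qv_\pi(b)$. Hence the preference represented by $\Ch_\mu$ satisfies {\bf T(1)}, \ldots, {\bf T(r)} exactly when $\mu$ has the following property.

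\begin{definition}
A game is {\bf $r$-averse} if $\nabla^qv_\pi(b)\ge0$ for every ranking $\pi$, every $1\le q\le r$ and every $0\le b\le n-q$.
\end{definition}

The restriction of an $r$-averse game to a subset of $X$ is $r$-averse. We always take $r\ge2$. We also assume $r\le n$, except in Lemmas \ref{le:basis} and \ref{le:move} and Proposition \ref{pr:ind}, which hold for all $n\ge1$.

\begin{definition}
We use three measures of the asymmetry allowed by $r$-aversion.
\begin{itemize}
\item $\kappa(n,r)$ is the least $\kappa$ such that $|\Ch_\mu(f)-\Ch_\mu(f')|\le\kappa\,\gap(f)$ for all $r$-averse capacities $\mu$, all acts $f$ and all permutations $f'$ of $f$.
\item For $1\le d\le\min\{t,n-t\}$, $\gamma_r(n,t,d)$ is the maximum of $\mu(A)-\mu(B)$ over $r$-averse capacities, where $|A|=|B|=n-t$ and $|A\setminus B|=d$.
\item $\alpha_r(n,k)$ is the maximum of $\mu(A)-\mu(B)$ over $r$-averse, at most $k$-additive capacities and all $A,B$ with $|A|=|B|$.
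\end{itemize}
\end{definition}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $r$.

We shall need coordinates for a single profile. For $0\le b\le n-1$, put
$$\ell_b:=\min\{r,n-b\},\qquad \rho_b:=\min\{r-1,n-b\},\qquad D_bv:=\nabla^{\ell_b}v(b),$$
$$\lambda_b(t):=\binom{b-t+\rho_b}{\rho_b}\ \mbox{ for }0\le t\le b,\qquad \lambda_b(t):=0\ \mbox{ for }b<t\le n.$$
The next lemma is a discrete form of the classical representation of multiply monotone functions \cite{wil56}.

\begin{lemma}\label{le:basis}
Every sequence $v$ on $\{0,\ldots,n\}$ with $v(n)=0$ has the unique expansion $v=\sum_b(D_bv)\lambda_b$ in terms of the $\lambda_b$. A game is $r$-averse if and only if $D_bv_\pi\ge0$ for all $b$ and $\pi$.
\end{lemma}

{\bf Proof:} For $q\le\rho_b$, Pascal's rule shows that $\nabla^q\lambda_b(t)$ equals $\binom{b-t+\rho_b-q}{\rho_b-q}$ if $t\le b$, and $0$ otherwise. If $b\le n-r$, then $\rho_b=r-1$, so $\nabla^r\lambda_b$ is the indicator of $b$. If $b>n-r$, then $\nabla^{\rho_b}\lambda_b=1$ on its whole domain $\{0,\ldots,b\}$, so all higher differences vanish.

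Thus $\nabla^q\lambda_b\ge0$ for $q\le r$. Also, $D_a\lambda_b=0$ for $a<b$, because then $\ell_a>\rho_b$. Clearly $D_b\lambda_b=1$, and $D_a\lambda_b=0$ for $a>b$. So the $n$ sequences $\lambda_b$ form the basis dual to the $D_b$, and both assertions follow. \cqd

Let $\Lambda_b:=\lambda_b(0)=\binom{b+\rho_b}{\rho_b}$. Every profile $v$ of a game $\mu$ satisfies
\begin{equation}\label{eq:mass}
\sum_{b=0}^{n-1}\Lambda_b\,D_bv=\mu(X).
\end{equation}
We have $\Lambda_0=1$ and $\Lambda_b\le(b+1)^{r-1}$. When $r\le n$, we also have $\Lambda_b\ge b+\rho_b\ge r$ for $b\ge1$. Finally, $\Lambda_b\ge b^{r-1}/(r-1)!$ for $b\le n-r$. Therefore every profile of an $r$-averse capacity satisfies
\begin{equation}\label{eq:tail}
\sum_{a\le b\le n-r}\nabla^rv(b)\le(r-1)!\,a^{1-r}\qquad\mbox{for all real }a>0.
\end{equation}

\section{Asymmetry under the Pigou--Dalton principle}

At order two, our first bound needs no representation, completeness or continuity.

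\begin{theorem}\label{th:pd}
Let $\succeq$ be a transitive relation satisfying {\bf M} and {\bf PD}. If $f'$ is a permutation of $f$, then
$$f+(1-2^{1-n})\,\gap(f)\,1_X\succeq f'.$$
\end{theorem}

{\bf Proof:} We pass from $f'$ to the left-hand side by transfers and gifts. Write $x_t=f_{(t)}$, and take rankings with $f\in\mathcal{F}_\sigma$ and $f'\in\mathcal{F}_\pi$. Let $i=\sigma(1)=\pi(p)$.

Individual $i$ meets $\pi(q)$ for $q=p-1,\ldots,1$, in this order. Before that meeting, $i$ holds $x_{q+1}+\theta_{q+1}$, where $\theta_p=0$, and $\pi(q)$ holds $x_q$. Put $\delta=x_{q+1}-x_q$. Individual $i$ gives $\pi(q)$ the amount $\min\{\delta,(\delta+\theta_{q+1})/2\}$, which is either zero or allowed by {\bf PD}. A gift then raises $\pi(q)$ to $x_{q+1}$. Now $i$ holds $x_q+\theta_q$, where
$$\theta_q=\max\{\theta_{q+1},(\delta+\theta_{q+1})/2\}.$$
By induction, $0\le\theta_q\le(1-2^{q-p})\gap(f)$.

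After these meetings, $i$ holds at most $f_i+(1-2^{1-n})\gap(f)$, and the others hold $x_2,\ldots,x_n$ in some order. Set $i$ aside and repeat the procedure with $\sigma(2)$, then with $\sigma(3)$, and so on. A last application of {\bf M} finishes the proof. \cqd

A Choquet preference satisfies {\bf PD} if and only if its capacity is $2$-averse. Indeed, {\bf PD} contains {\bf T(2)}. Conversely, $\Ch_\mu$ is piecewise linear along a transfer allowed by {\bf PD}. Each slope is the weight of a lower rank minus the weight of a higher rank in the same ranking, and this is nonnegative for a convex profile.

For coalitions we obtain the capacity form of countercurrent exchange \cite{mp17,kf20,fr25}. We give the proof because it exhibits an extremal capacity.

\begin{proposition}\label{pr:two}
$\displaystyle\gamma_2(n,t,d)=\frac dt\binom{2d}{d}4^{-d}$.
\end{proposition}

{\bf Proof:} Let $Z_p$ be a sum of $p$ independent uniform signs. Fix $B$ with $|B|=n-t$, and define
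$$\psi(S):=\E\,(|S|-|B|+Z_{|S\triangle B|})^+.$$
Then $\psi(S)=0$ for $S\subseteq B$, and $\psi(S)=|S|-|B|$ for $S\supseteq B$. For $j\in S$ and $i\notin S$ we have
\begin{equation}\label{eq:mid}
2\psi(S)\le\psi(S\setminus j)+\psi(S\cup i).
\end{equation}
This is trivial if $S=B$. Otherwise, condition on one sign, and use that $\E(s+Z_p)^+$ is nondecreasing in $p$ by Jensen's inequality. Equality holds when $j\notin B$ and $i\in B$.

Every $2$-averse capacity satisfies $\mu(S)\le\mu(B)+\psi(S)/t$. For $S\subseteq B$ this is monotonicity. For $S\supseteq B$ it is convexity along a chain from $B$ through $S$ to $X$. For the other sets it follows by induction on $|S\triangle B|$, from $2\mu(S)\le\mu(S\setminus j)+\mu(S\cup i)$ and the equality case of (\ref{eq:mid}).

Conversely, the profiles of $\psi/t$ are convex, nonnegative and zero at $n$, hence nonincreasing. So $\psi/t$ is a $2$-averse capacity, and it vanishes at $B$. Finally, $\psi(A)=\E Z_{2d}^+=d\binom{2d}{d}4^{-d}$. \cqd

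\section{Asymmetry between individuals and distributions}

From order three on, the constraints are no longer averaging inequalities, and we argue differently. Fix an individual $i$ and an ordering of the others. Let $\pi_p$ be the ranking obtained by inserting $i$ in position $p$, and put
$$h:=v_{\pi_1},\qquad g:=v_{\pi_n},\qquad e:=g-h.$$
Then $e(0)=0$, and
\begin{equation}\label{eq:splice}
v_{\pi_p}(t)=g(t)\ \mbox{ for }t<p,\qquad v_{\pi_p}(t)=h(t)\ \mbox{ for }t\ge p.
\end{equation}

Define numbers $c_j$, which depend on $r$, by
\begin{equation}\label{eq:c}
c_1:=0,\qquad c_j:=\frac{1+c_{j-1}}{\min\{r,j\}}\quad(j\ge2).
\end{equation}
For $r=2$ we get $c_j=1-2^{1-j}$. For $r\ge3$, induction gives $c_j\le1/2$ for all $j$, and
\begin{equation}\label{eq:cform}
c_j=\frac{1+c_{r-2}\,r^{\,r-1-j}}{r-1}\qquad(j\ge r-1).
\end{equation}
In both cases $c_j\to1/(r-1)$.

\begin{lemma}\label{le:move}
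For an $r$-averse game, the following hold:
\begin{enumerate}
\item[(i)] $e(b)\ge-D_bh$ for $0\le b\le n-1$;
\item[(ii)] $\ell_b\,e(b+1)\le e(b)+D_bh$ for $0\le b\le n-2$;
\item[(iii)] $\sum_{t=1}^{n-1}e(t)^+\le\sum_{b=0}^{n-1}c_{n-b}\,D_bh$.
\end{enumerate}
\end{lemma}

{\bf Proof:} By (\ref{eq:splice}),
$$D_bv_{\pi_{b+1}}=D_bh+e(b),\qquad D_bv_{\pi_{b+2}}=D_bh+e(b)-\ell_b\,e(b+1).$$
Both numbers are nonnegative, which gives (i) and (ii). As $D_bh\ge0$, (ii) remains true with $e^+$ in place of $e$. Multiplying it by $c_{n-b}$ and using (\ref{eq:c}), we get
$$(1+c_{n-b-1})\,e(b+1)^+\le c_{n-b}\,e(b)^++c_{n-b}\,D_bh.$$
Sum over $0\le b\le n-2$. The terms $c_{n-t}\,e(t)^+$ cancel because $e(0)=c_1=0$, and (iii) follows. \cqd

The same capacity will be extremal for the upper bounds in both theorems of this section.

\begin{lemma}\label{le:ex}
Let $a(t):=\prod_{b<t}\ell_b^{-1}$ for $0\le t\le n-1$. Define $\mu^*(A):=a(n-|A|)$ if $i\in A$, and $\mu^*(A):=0$ otherwise. Then $\mu^*$ is an $r$-averse capacity, and $\sum_{t=1}^{n-1}e(t)=c_n$ for every ordering of the other individuals.
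\end{lemma}

{\bf Proof:} If $i$ is in position $p$, the profile is $a(t)$ for $t<p$ and zero afterwards. Its coordinate $D_b$ is therefore an initial partial sum, possibly empty, of
$$\sum_j(-1)^j\binom{\ell_b}{j}a(b+j).$$
The absolute values of consecutive terms have ratio $(\ell_b-j)/((j+1)\ell_{b+j})$, which is at most $1$ since $\ell_{b+j}\ge\ell_b-j$. So the partial sums are nonnegative, and Lemma \ref{le:basis} applies. Also $\mu^*(X)=1$. Finally, $e(t)=a(t)$ for $1\le t\le n-1$, and expanding (\ref{eq:c}) gives $c_n=a(1)+\cdots+a(n-1)$. \cqd

\begin{theorem}\label{th:shap}
Let $2\le r\le n$. The Shapley value of an $r$-averse capacity satisfies
$$1-\frac1r\ \le\ n\phi_i\ \le\ 1+c_n$$
for every $i\in X$, and both bounds are attained.
\end{theorem}

{\bf Proof:} By (\ref{eq:splice}), $n\phi_i$ is the mean, over the orderings of the other individuals, of
$$\sum_{p=1}^n\big(g(p-1)-h(p)\big)=1+\sum_{t=1}^{n-1}e(t).$$
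Recall that $\Lambda_b\ge r$ for $b\ge1$. Lemma \ref{le:move}(i) and (\ref{eq:mass}) give $\sum_te(t)\ge-\sum_{b\ge1}D_bh\ge-1/r$. Since $c_n\ge1/r$ and every $c_j\le1$, we have $c_{n-b}\le c_n\Lambda_b$ for all $b$. Hence Lemma \ref{le:move}(iii) and (\ref{eq:mass}) give $\sum_te(t)\le c_n$.

The upper bound is attained by $\mu^*$. For the lower bound, let $\mu(X)=1$, $\mu(X\setminus i)=1/r$, and $\mu=0$ elsewhere. Each profile is $\lambda_0$ or $\lambda_1/r$, so $\mu$ is $r$-averse, and $\sum_te(t)=-1/r$. \cqd

To compare two arbitrary rankings we may have to move every individual. The next proposition shows that the total effect is still comparable to that of a single move.

\begin{proposition}\label{pr:ind}
Let $r\ge3$ and $M\ge\max_{j\le n}jc_j$. For every $r$-averse game and all rankings $\pi,\sigma$,
$$\sum_{t}\big(v_\pi(t)-v_\sigma(t)\big)^+\le\frac Mn\,\mu(X).$$
\end{proposition}

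{\bf Proof:} We use induction on $n$; the case $n=1$ is trivial. Take $i=\sigma(1)$ and order the others as in $\pi$. By (\ref{eq:splice}), $(v_\pi-h)^+\le e^+$. The sequences $h$ and $v_\sigma$ agree at $0$. From $t=1$ on, they are profiles of the restriction of $\mu$ to $X\setminus i$, and $\mu(X\setminus i)=h(1)=\sum_b\lambda_b(1)D_bh$. Lemma \ref{le:move}(iii) and the induction hypothesis give
$$\sum_t\big(v_\pi(t)-v_\sigma(t)\big)^+\le\sum_{b=0}^{n-1}\Big(c_{n-b}+\frac{M}{n-1}\lambda_b(1)\Big)D_bh.$$
By (\ref{eq:mass}), it is enough to check that
\begin{equation}\label{eq:need}
c_{n-b}\le M\Big(\frac{\Lambda_b}{n}-\frac{\lambda_b(1)}{n-1}\Big).
\end{equation}
For $b=0$ this reads $c_n\le M/n$. For $b=n-1$ both sides vanish. Let $1\le b\le n-2$, so that $\rho:=\rho_b\ge2$. Then $\lambda_b(1)=b\Lambda_b/(b+\rho)$, and
$$\frac{\Lambda_b}{b+\rho}=\frac1b\binom{b+\rho-1}{b-1}\ge\frac{b+1}{2},\qquad (n-1)\rho-b\ge n.$$
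Consequently,
$$\frac{\Lambda_b}{n}-\frac{\lambda_b(1)}{n-1}=\frac{\Lambda_b}{b+\rho}\cdot\frac{(n-1)\rho-b}{n(n-1)}\ge\frac{b+1}{2(n-1)}\ge\frac1{n-b},$$
where the last step uses $(b+1)(n-b)\ge2(n-1)$. Since $c_{n-b}\le M/(n-b)$, this proves (\ref{eq:need}). \cqd

We can now bound the effect of any permutation.

\begin{theorem}\label{th:gap}
Let $2\le r\le n$, and let $c_n$ be given by (\ref{eq:c}). Then
$$c_n\le\kappa(n,r)\le\max\Big\{c_n,\frac3{2n}\Big\}\le\frac32\,c_n.$$
If $2n\ge3(r-1)$, then $\kappa(n,r)=c_n$. In particular, $\kappa(n,2)=1-2^{1-n}$, $\kappa(n,3)=1/2$, and $\kappa(n,r)\to1/(r-1)$ as $n\to\infty$.
\end{theorem}

{\bf Proof:} Assign the incomes $1,\ldots,n$ along $\pi_n$ and along $\pi_1$. By (\ref{eq:cho}) and Lemma \ref{le:ex}, the two integrals with respect to $\mu^*$ differ by $c_n$. This proves the lower bound. For $r=2$, Theorem \ref{th:pd} gives the matching upper bound, since adding a constant to an act adds that constant to its integral.

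Let $r\ge3$. For $2\le j\le r$ we have $jc_j=1+c_{j-1}\le3/2$. For $j\ge r$ we have $jr^{r-1-j}\le1$, so (\ref{eq:cform}) yields
$$(r-1)\big((j+1)c_{j+1}-jc_j\big)\ge1-c_{r-2}\,jr^{r-1-j}>0.$$
Thus Proposition \ref{pr:ind} applies with $M=\max\{3/2,nc_n\}$, and (\ref{eq:cho}) gives $\kappa(n,r)\le M/n$. Since $c_n\ge1/(r-1)$, we have $M=nc_n$ when $2n\ge3(r-1)$.

For every $r\ge2$, the last inequality of the display follows from $c_n\ge1/r\ge1/n$. \cqd

For example, suppose that $n$ incomes are equally spaced over an interval of length one. A $3$-averse decision maker values any two assignments of these incomes within $1/(2n-2)$ of each other.

\section{Asymmetry between coalitions}

Theorem \ref{th:gap} says little about an act with one large gap, such as $1_A$. We treat this case by interpolating between a bound on the sum of a sequence and a bound on its $r$-th differences.

\begin{proposition}\label{pr:up}
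$\gamma_r(n,t,d)\lesssim d^{1-1/r}\,t^{1-r}$.
\end{proposition}

{\bf Proof:} Since $\gamma_r\le1$, we may assume $t\ge64r^4$. Let $L:=r\lceil d^{1/r}\rceil\le2r\sqrt t$, and let $J$ be the set of integers in $[t-2rL,\,t-r]$. Then $J\subseteq[t/2,\,n-r]$. By (\ref{eq:tail}), every profile $v$ satisfies
\begin{equation}\label{eq:J}
\sum_{b\in J}D_bv=\sum_{b\in J}\nabla^rv(b)\le V:=(r-1)!\,(2/t)^{r-1}.
\end{equation}

Let $\pi$ list the blocks $X\setminus(A\cup B)$, $B\setminus A$, $A\setminus B$, $A\cap B$ in this order. Let $\sigma$ be obtained by exchanging the two middle blocks, and put $u:=v_\pi-v_\sigma$. Then $u(t)=\mu(A)-\mu(B)$.

Suppose that one individual moves from position $p$ to a position $p'>p$, starting from a ranking with profile $v$. By (\ref{eq:splice}), $v(b)$ changes only for $p\le b<p'$, and then by $e(b)\ge-D_bh=-D_bv$. So the decreases on $J$ add up to at most $V$. Each of $\pi,\sigma$ is obtained from the other by $d$ such moves. Together with (\ref{eq:J}), this gives
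$$\sum_{b\in J}|u(b)|\le2dV,\qquad\sum_{b\in J}|\nabla^ru(b)|\le2V.$$

Let $s$ be an integer with $L\le s<2L$. We have the identity
$$(1-x^s)^r=(1+x+\cdots+x^{s-1})^r(1-x)^r,$$
and the first factor on the right has coefficients between $0$ and $s^{r-1}$. Substitute the forward shift for $x$, and apply the identity to $u$ at the point $t-rs$. We obtain
$$|u(t)|\le\sum_{j=1}^r\binom rj|u(t-js)|+s^{r-1}\sum_{b=t-rs}^{t-r}|\nabla^ru(b)|.$$
For fixed $j\ge1$, the points $t-js$ are distinct elements of $J$. Averaging over $s$ gives
$$|u(t)|\le\frac{2^r}{L}\,2dV+(2L)^{r-1}\,2V\lesssim d^{1-1/r}\,t^{1-r}.$$
\cqd

For lower bounds we perturb a symmetric game in favour of a group $R$.

\begin{lemma}\label{le:pert}
Let $R\subseteq X$, and let $G$ be a sequence on $\{0,\ldots,n\}$. Suppose that $|D_b(zG)|\le W_b$ for all $b$ and all profiles $z$ of the game $S\mapsto|S\cap R|$. Put $F:=\sum_bW_b\lambda_b$. Then
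$$\nu(S):=F(n-|S|)+|S\cap R|\,G(n-|S|)$$
is an $r$-averse game, and $\nu(X)\le\sum_b(b+1)^{r-1}W_b+|R|\,G(0)$.
\end{lemma}

{\bf Proof:} The profiles of $\nu$ are the sequences $F+zG$. They vanish at $n$, and $D_b(F+zG)=W_b+D_b(zG)\ge0$. Now use Lemma \ref{le:basis} and $\Lambda_b\le(b+1)^{r-1}$. \cqd

The profiles $z$ in this lemma satisfy $0\le z\le|R|$ and $0\le\nabla z\le1$.

\begin{proposition}\label{pr:low}
$\gamma_r(n,t,d)\gtrsim d^{1-1/r}\,t^{1-r}$.
\end{proposition}

{\bf Proof:} Let $R:=A\setminus B$ and $L:=\lceil d^{1/r}\rceil$, so that $L\le d\le\min\{t,n-t\}$. Put
$$G(x):=\Big(\big(1-(x-t)^2/L^2\big)^+\Big)^r.$$
Then $0\le G\le1$, $G(t)=1$ and $G(0)=0$.

We claim that $|D_bG|\lesssim L^{-r}$ for every $b$. For $b\le n-r$, this holds because $y\mapsto((1-y^2)^+)^r$ has a Lipschitz derivative of order $r-1$. For $b>n-r$, only points $x>t+L-r$ are involved. At these points $G(x)\le(2r/L)^r$, since $1-y^2\le2(1-y)$.

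Writing $z(b+j)=z(b)+(z(b+j)-z(b))$, we get
$$|D_b(zG)|\le d\,|D_bG|+r2^r\lesssim1.$$
Moreover, $D_b(zG)=0$ unless $t-L-r<b<t+L$. Apply Lemma \ref{le:pert}, taking $W_b$ to be a constant depending only on $r$ for these $b$, and zero otherwise. Then $\nu(X)\lesssim Lt^{r-1}$ and $\nu(A)-\nu(B)=d$. The capacity $\nu/\nu(X)$ gives the bound. \cqd

Propositions \ref{pr:up} and \ref{pr:low} together give:

\begin{theorem}\label{th:coal}
Let $2\le r\le n$ and $1\le d\le\min\{t,n-t\}$. Up to factors depending only on $r$,
$$\gamma_r(n,t,d)\asymp\frac{d^{1-1/r}}{t^{r-1}}.$$
\end{theorem}

Since $d\le t$, coalitions that leave out $t$ individuals differ by $O(t^{-(r-1)^2/r})$. For $r=2,3,4$ the exponents are $1/2$, $4/3$ and $9/4$. Thus substantial favouritism survives only in deciding which few individuals are left behind.

\section{Asymmetry of $k$-additive capacities}

The capacity $\mu^*$ has $\mu^*(X\setminus j)-\mu^*(X\setminus i)=1/r$ for $j\ne i$, however large $n$ is. We now determine the order of additivity needed for such a difference. We start with the case where no asymmetry is possible.

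\begin{proposition}\label{pr:sym}
Let $k<n$. An at most $k$-additive capacity whose Choquet preference satisfies {\bf T(k+1)} is symmetric.
\end{proposition}

{\bf Proof:} Take disjoint sets $S,K$ with $|K|=k+1$, and let $b=n-|S\cup K|$. Consider the rankings that list $X\setminus(S\cup K)$, then $K$, then $S$. The mean of $\nabla^{k+1}v_\pi(b)$ over the orderings of $K$ is
$$\sum_{B\subseteq K}(-1)^{|B|}\mu\big((S\cup K)\setminus B\big)=\sum_{C\subseteq S}m(C\cup K)=0.$$
Each $\nabla^{k+1}v_\pi(b)$ is nonnegative, so all of them vanish. Thus every profile is a polynomial of degree at most $k$.

If two rankings differ by an adjacent transposition, their profiles agree at $n\ge k+1$ points, and so they coincide. Hence all profiles are equal. \cqd

Conversely, a symmetric, at most $k$-additive capacity has a polynomial profile of degree at most $k$, so it satisfies {\bf T(k+1)}. Within this class and for $k<n$, symmetry is therefore equivalent to a transfer principle.

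For $k\ge r$ we combine Lemma \ref{le:move} with averaging over random subsets and Markov's inequality, as in the lower bounds on polynomial degree of Nisan and Szegedy \cite{ns94}. Markov's inequality states that a polynomial $P$ of degree at most $k$ satisfies $\|P'\|\le(2k^2/s)\|P\|$, where $\|\cdot\|$ is the maximum norm on $[0,s]$.

\begin{lemma}\label{le:markov}
Let $k\ge1$, let $s\ge32rk^2$ be an integer, and let $P$ have degree at most $k$. With $I=\{1,\ldots,s-r\}$, we have
$$\|P\|\le2\max_{x\in I}|P(x)|,\qquad\|P\|\le\frac{16k^2}{s}\sum_{x\in I}|P(x)|.$$
\end{lemma}

{\bf Proof:} By Markov's inequality, $|P|\ge\|P\|/2$ on a subinterval of $[0,s]$ of length $s/(4k^2)$. This subinterval contains at least $s/(4k^2)-r-2\ge s/(8k^2)$ points of $I$. \cqd

\begin{proposition}\label{pr:kup}
For $r\le k\le n$, $\alpha_r(n,k)\lesssim(k^2/n)^{r-1}$.
\end{proposition}

{\bf Proof:} Let $\mu$ be an $r$-averse, at most $k$-additive capacity. We first consider one exchange, $A=S\cup i$ and $B=S\cup j$, where $i\ne j$ lie outside $S$. Put $s=|A|=n-t$. We claim that
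\begin{equation}\label{eq:one}
|\mu(A)-\mu(B)|\lesssim\frac{k^2}{s}\,\min\Big\{\frac1t,\frac{k^2}{s}\Big\}^{r-1}.
\end{equation}
If $s<32rk^2$, then $k^2/s\gtrsim1$, and (\ref{eq:one}) follows from Proposition \ref{pr:up} with $d=1$. So assume $s\ge32rk^2$.

Let $S_x$ be obtained by deleting $x$ uniformly chosen elements of $S$. A set $C\subseteq S$ is contained in $S_x$ with probability $\binom{s-1-x}{|C|}/\binom{s-1}{|C|}$, which is a polynomial in $x$ of degree $|C|$. By the M\"obius expansion, there are polynomials $H$ and $G_i$ of degree at most $k$ such that
$$H(x)=\E\,\mu(S_{x-1})\quad(1\le x\le s),\qquad G_i(x)=\E\,\mu(S_x\cup i)\quad(0\le x\le s-1).$$
Put $P_i:=G_i-H$, and define $P_j$ in the same way. Since $H$ is common to both,
$$\mu(A)-\mu(B)=P_i(0)-P_j(0).$$
It therefore suffices to bound $|P_i(0)|$.

Apply Lemma \ref{le:move} to the restriction of $\mu$ to $A$, with $i$ as the moving individual. Average the linear inequalities (i) and (ii) over the orderings of $S$. The averaged sequences $\bar e$ and $\bar h$ satisfy
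$$\bar e(0)=0,\qquad\bar e(x)=P_i(x)\ \ (1\le x\le s-1),$$
$$\bar h(0)=H(0)+P_i(0),\qquad\bar h(x)=H(x)\ \ (1\le x\le s).$$
Let $V:=\sum_{b=0}^{s-r}\nabla^r\bar h(b)$. By (i), the negative parts of $\bar e$ on $I=\{1,\ldots,s-r\}$ add up to at most $V$. By (ii),
$$2\bar e(b+1)^+\le\bar e(b)^++\nabla^r\bar h(b)\qquad(0\le b<s-r),$$
and summing shows that the positive parts also add up to at most $V$. Lemma \ref{le:markov} now gives
\begin{equation}\label{eq:P}
|P_i(0)|\le\frac{32k^2}{s}\,V\le\frac V2.
\end{equation}

We bound $V$ in two ways. A profile of the restriction to $A$ is the part of a profile of $\mu$ that starts at $t$. So (\ref{eq:tail}) gives $V\lesssim t^{1-r}$. On the other hand, the sum defining $V$ telescopes and $\nabla^{r-1}\bar h\ge0$, so that
$$V\le\nabla^{r-1}\bar h(0)=\nabla^{r-1}H(0)+P_i(0).$$
Since $0\le H\le1$ on $I$, Lemma \ref{le:markov} gives $\|H\|\le2$. Iterating Markov's inequality,
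$$|\nabla^{r-1}H(0)|\le\|H^{(r-1)}\|\le2(2k^2/s)^{r-1}.$$
With (\ref{eq:P}), this yields $V\le4(2k^2/s)^{r-1}$. Inserting the two bounds for $V$ in (\ref{eq:P}) proves (\ref{eq:one}).

Any two sets of size $s$ are joined by at most $\min\{s,t\}\le2st/n$ exchanges. So, up to a factor depending on $r$, their capacities differ by at most
$$\frac{k^2t}{n}\,\min\Big\{\frac1t,\frac{k^2}{s}\Big\}^{r-1}.$$
If $t\ge n/k^2$, this is at most $(k^2/n)\,t^{2-r}\le(k^2/n)^{r-1}$. If $t<n/k^2$, then $s\ge n/2$, and it is at most $(2k^2/n)^{r-1}$. \cqd

\begin{proposition}\label{pr:klow}
For $r\le k\le n$, $\alpha_r(n,k)\gtrsim\min\{1,k^2/n\}^{r-1}$.
\end{proposition}

{\bf Proof:} Let $N$ be the largest odd integer with $(r+2)(N-1)\le k-r$ and $2N^2\le n$. The value $1$ satisfies both conditions, and maximality gives $N\gtrsim\min\{k,\sqrt n\}$. Put $\tau:=n/N^2\ge2$ and $d:=\lfloor\tau/2\rfloor$.

As $N$ is odd, there is a polynomial $Q$ of degree $(N-1)/2$ with
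$$Q(n\sin^2\theta)=\frac{\sin N\theta}{N\sin\theta}.$$
It satisfies $Q(0)=1$, and $Q(x)^2\le\min\{1,\tau/x\}$ for $0<x\le n$. Markov's inequality gives $|Q'|\le1/(2\tau)$ on $[0,n]$, so $Q(d)\ge3/4$.

Let $Y:=Q^{2r+2}$ and $G:=Q^{2r+4}$, and choose $R\subseteq X$ with $|R|=d$. On $[0,n]$ we have $0\le G\le Y$. Also,
$$|\nabla G(b)|\le\frac{2r+4}{2\tau}\max\{|Q(b)|,|Q(b+1)|\}^{2r+3}\lesssim\frac{Y(b)+Y(b+1)}{\tau}.$$
For $z$ as in Lemma \ref{le:pert}, it follows that
$$|\nabla(zG)(b)|=|z(b)\nabla G(b)+G(b+1)\nabla z(b)|\lesssim Y(b)+Y(b+1).$$
Taking $\ell_b-1$ further differences, we see that the lemma applies with
$$W_b:=C\sum_{j=0}^{\ell_b}Y(b+j),$$
for a constant $C$ depending only on $r$. Let $\nu$ be the resulting game.

For $0\le b\le n-r$, $\nabla^rF(b)=W_b$ is a polynomial in $b$ of degree at most $(r+1)(N-1)$. So $F$ agrees on $\{0,\ldots,n\}$ with a polynomial of degree at most $(r+1)(N-1)+r\le k$. The degree of $G$ is $(r+2)(N-1)<k$. Hence $\nu$ is at most $k$-additive. Moreover,
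$$\nu(X)\lesssim d+\sum_{x=0}^n(x+1)^{r-1}Y(x)\lesssim\tau^r,$$
because $Y\le1$ and $Y(x)\le(\tau/x)^{r+1}$.

Since $2d\le n$, there is a set $R'$ of size $d$ disjoint from $R$. Then
$$\nu(X\setminus R')-\nu(X\setminus R)=d\,G(d)\gtrsim\tau.$$
Normalizing $\nu$ gives $\alpha_r(n,k)\gtrsim\tau^{1-r}=(N^2/n)^{r-1}$, as required. \cqd

Propositions \ref{pr:sym}, \ref{pr:kup} and \ref{pr:klow}, with the trivial bound $\alpha_r\le1$, give:

\begin{theorem}\label{th:kadd}
Let $2\le r\le n$ and $1\le k\le n$.
\begin{enumerate}
\item If $k<r$, then $\alpha_r(n,k)=0$.
\item If $k\ge r$, then, up to factors depending only on $r$,
$$\alpha_r(n,k)\asymp\min\Big\{1,\frac{k^2}{n}\Big\}^{r-1}.$$
\end{enumerate}
In particular, for fixed $r$ and $n\to\infty$, the largest possible asymmetry tends to zero if and only if $k=o(\sqrt n)$.
\end{theorem}

Choquet integrals with respect to symmetric capacities are the ordered weighted averaging (OWA) operators. So the theorem has the following consequence.

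\begin{corollary}
Let $2\le r\le k\le n$, and let $\mu$ be an $r$-averse, at most $k$-additive capacity. There is a symmetric capacity $\bar\mu$ with the same two properties such that, for every act $f$,
$$|\Ch_\mu(f)-\Ch_{\bar\mu}(f)|\lesssim(k^2/n)^{r-1}\,(f_{(n)}-f_{(1)}).$$
\end{corollary}

{\bf Proof:} Let $\bar\mu$ be the average of $\mu$ over all relabellings of $X$. Both properties are preserved, and $|\mu(A)-\bar\mu(A)|\le\alpha_r(n,k)$ for every $A$. Now apply (\ref{eq:cho}). \cqd

\section{Conclusions}

For Choquet preferences, the transfer principles already contain most of the symmetry axiom. Without that axiom, the assignment of names to incomes is worth at most one income gap, and in a large population at most about $1/(r-1)$ of a gap. If in addition the order of additivity is small compared with $\sqrt n$, the preference is uniformly close to one of the $k$-additive OWA preferences characterized in \cite{mgg05}. In this range, a model that gives substantially different importance to groups of the same size must violate the Pigou--Dalton principle.

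Three points remain open. We have not decided whether $\kappa(n,r)=c_n$ throughout the range $r\le n<3(r-1)/2$. Theorems \ref{th:coal} and \ref{th:kadd} give orders of magnitude for fixed $r$, and we have not determined how the factors depend on $r$. Finally, Theorem \ref{th:pd} needs no representation, whereas our results for $r\ge3$ use the Choquet integral. We do not know whether they have counterparts for arbitrary monotone preferences.

\end{document}
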